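# On the Optimality of Adaptive Clipping and the Price of Efficiency in Private Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient descent pays for every step it takes: $T$ steps in dimension $d$ require a dataset of size proportional to $\sqrt{dT}$. Since only one point is released, one may hope that a better method stops paying once $T$ is large. We prove that no query-efficient method does.

For an $L$-smooth objective with initial gap $\Delta$ and gradient noise with $q$-th moment at most $\sigma^q$, a private algorithm with polynomially many oracle queries needs
$$\tilde\Theta\Big(\frac{\sqrt{dT}}{\epsilon}\Big(\frac{\sigma}{\alpha}\Big)^{q/(q-1)}\Big),\qquad T=\frac{L\Delta}{\alpha^2},$$
records to find an $\alpha$-stationary point. The lower bound asks only that the output be private, and it holds down to polylogarithmic dimension. Quantile clipping attains it without knowing $\sigma$ or $q$. Exhaustive search replaces $\sqrt{dT}$ by $d\log T$. Consequently, there are problems on which $\operatorname{polylog}T$ records suffice, although every polynomial-query private algorithm needs $\sqrt T$.

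## 1 Introduction

The standard tool for differentially private (DP) training is DP-SGD, which clips each gradient and adds Gaussian noise (Abadi et al., 2016). Its privacy analysis composes over all iterations, as if the whole trajectory were published. For smooth convex losses on a bounded domain this is wasteful, because the privacy loss of the last iterate eventually stops growing (Altschuler and Talwar, 2022). Whether the cost of composition can be avoided for non-convex losses is a basic question.

For smooth Lipschitz losses, noisy gradient descent reaches gradient norm $\tilde O((\sqrt d/n\epsilon)^{1/2})$ (Wang et al., 2017). Variance reduction, which uses the smoothness of each individual loss, improves the exponent to $2/3$ (Arora et al., 2023). Exponential-time methods do better in low dimension (Lowy et al., 2024).

The lower bound of Arora et al. (2023) is of order $\sqrt d/n\epsilon$ and comes from a single convex mean estimation problem. They also give an informal argument for a barrier that applies to methods which privatize every gradient. Menart and Nikolov (2025) prove query lower bounds for such methods on convex problems.

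**Adaptive clipping.** Andrew et al. (2021) proposed setting the clipping threshold to a private quantile of the gradient norms. Building on Merad and Gaïffas (2024), Shulgin and Richtárik (2024) analyzed this rule for smooth objectives with heavy-tailed noise, assuming access to the exact quantile. They identified a trade-off between clipping bias and noise, and asked whether algorithmic changes could improve the method.

We work under their assumptions. We show that quantile clipping, with a suitable quantile estimated privately, cannot be improved beyond logarithmic factors by **any** polynomial-query algorithm. Our main contribution is the lower bound (Theorem 2). It allows $T$ to be superpolynomially larger than $d$, and therefore separates efficient from inefficient private optimization (Corollary 1).

## 2 Problem and Assumptions

A dataset consists of differentiable losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with average $f=\frac1n\sum_i f_i$. The goal is an *$\alpha$-stationary point*, meaning $\|\nabla f(x)\|\le\alpha$.

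**Assumption 1 (Stochastic gradient).** For some $q\in(1,\infty]$ and all $x$,
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^q\Big)^{1/q}\le\sigma .$$

**Assumption 2 (Function).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

Write $q'=q/(q-1)$, with $q'=1$ for $q=\infty$, and $T=L\Delta/\alpha^2$. Throughout, $T\ge1$, $\sigma\ge\alpha$, $\epsilon\le1$ and $\delta\le1/2$. The notation $\tilde O$ hides logarithmic factors for fixed $q$.

A *query* at $x$ returns the germs of all $f_i$ at $x$. In particular, it returns their values and all their derivatives. A *$Q$-query algorithm* makes at most $Q$ adaptive queries and may use unlimited computation. It is $(\epsilon,\delta)$-DP if its outputs $X,X'$ on datasets differing in one loss satisfy $\Pr(X\in E)\le e^\epsilon\Pr(X'\in E)+\delta$ for every event $E$. The queries need not be private.

## 3 Gradient Descent with Private Quantile Clipping

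For a sufficiently large absolute constant $C$, set
$$S=\lceil100T\rceil,\quad R=\lceil\log_2(nS)\rceil+2,\quad \varrho=\frac{\epsilon^2}{16\log(1/\delta)},\quad h=\frac Cn\sqrt{\frac{S(d+R^2)}{\varrho}} .$$
Start from $x^0=0$ and repeat the following for $t=0,\dots,S-1$.

1. For each $\tau\in\{\alpha,2\alpha,\dots,2^{R-1}\alpha\}$, count the indices with $\|\nabla f_i(x^t)\|>\tau$ and add $\mathcal N(0,SR/\varrho)$ noise.
2. Let $\tau_t$ be the smallest grid point whose noisy count is at most $2hn$. If there is none, use the largest grid point.
3. With $\operatorname{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$, update
$$g^t=\frac1n\sum_i\operatorname{clip}_{\tau_t}(\nabla f_i(x^t))+\mathcal N\Big(0,\frac{4S\tau_t^2}{\varrho n^2}I\Big),\qquad x^{t+1}=x^t-\frac{g^t}{L}.$$

Return one of $x^0,\dots,x^{S-1}$ uniformly at random. We call this method DP-QC-GD. The target quantile $1-2h$ does not depend on $\sigma$ or $q$. This way of choosing it follows work on private sums and means (Amin et al., 2019; Huang et al., 2021).

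### 3.1 Preliminaries

The next lemma adapts the threshold and bias estimates of Merad and Gaïffas (2024) to a noisy quantile.

**Lemma 1.** *Let Assumption 1 hold. Suppose that at step $t$ each count noise has magnitude at most $hn$, the gradient noise has norm at most $h\tau_t$, and $2^{R-1}\alpha\ge\|\nabla f(x^t)\|+\sigma h^{-1/q}$. Then*
$$\|g^t-\nabla f(x^t)\|\le5h\|\nabla f(x^t)\|+5\sigma h^{1/q'}+h\alpha .$$

### 3.2 Convergence analysis

**Theorem 1 (Upper bound).** *DP-QC-GD is $(\epsilon,\delta)$-DP and makes $S$ queries. Under Assumptions 1 and 2, it returns an $\alpha$-stationary point with probability at least $4/5$ whenever $h\le(\alpha/100\sigma)^{q'}$. Thus it suffices to have*
$$n=\tilde O\Big(\frac{\sqrt{dT}}{\epsilon}\Big(\frac\sigma\alpha\Big)^{q'}\Big).$$

The factor $\sqrt d\,(\sigma/\alpha)^{q'}/\epsilon$ is the cost of estimating one heavy-tailed gradient. The factor $\sqrt T$ comes from composition, and we show next that it is necessary.

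## 4 Lower Bound for Query-Efficient Algorithms

### 4.1 Main result

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that the following holds. Let $\ell=2+\lceil\log(QndT)\rceil$, and suppose that*
$$\min\{d,\;T,\;\sigma/\alpha\}\ge\ell^C,\qquad \delta\le\frac1{n\ell^C}.$$
*If an $(\epsilon,\delta)$-DP $Q$-query algorithm finds an $\alpha$-stationary point with probability at least $1/2$ on every dataset satisfying Assumptions 1 and 2, then*
$$n\ge\frac{\sqrt{dT}}{\epsilon\,\ell^C}\Big(\frac{\sigma}{\alpha\,\ell^C}\Big)^{q'}.$$

For polynomial $Q$, Theorems 1 and 2 match in all of $d,L,\Delta,\sigma,\alpha,\epsilon$, up to logarithms. For constant $L,\Delta,\sigma$, the optimal gradient norm is
$$\tilde\Theta\Big(\big(\sqrt d/n\epsilon\big)^{\frac{q-1}{2q-1}}\Big).$$
Momentum, error feedback, correlated noise, higher derivatives and hidden iterates therefore cannot improve this worst-case rate. Taking $q=\infty$ shows that the exponent $2/3$ of variance reduction is unattainable when only the average loss is smooth.

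The lower bound also applies to population objectives. Drawing $n$ records with replacement from a dataset of size $6n$ turns an $(\epsilon,\delta)$-DP population algorithm into an $(\epsilon,2\delta)$-DP empirical one (Bun et al., 2015, Lemma 4.14).

### 4.2 Comparison to exhaustive search

The restriction on queries cannot be removed.

**Proposition 1.** *Under Assumptions 1 and 2, an $(\epsilon,0)$-DP algorithm with $(1+128T)^d$ queries finds an $\alpha$-stationary point with probability at least $4/5$ using*
$$n=O\Big(\frac{d\log(2T)}{\epsilon}\Big(\frac{8\sigma}{\alpha}\Big)^{q'}\Big)$$
*records.*

**Corollary 1 (Price of efficiency).** *Fix $c>0$ and $q=2$. For all large $T$, there are values of $d$ and $\sigma/\alpha$, both polylogarithmic in $T$, for which:*

- *a $(1,0)$-DP algorithm succeeds with $\operatorname{polylog}T$ records;*
- *every $(1,T^{-2})$-DP algorithm with at most $T^c$ queries needs $\sqrt T$ records.*

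Without privacy, gradient descent solves these problems in $O(T)$ queries. The difficulty arises only when privacy and efficiency are required together.

### 4.3 The hard instances

Theorem 2 is a rescaling of the following statement.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $Q,m,d,K,\ell$ be positive integers with $\ell\ge2+\log(QmdK)$ and $d\ge\ell^C$. Call a tuple $(\Phi_0,\dots,\Phi_m)$ of smooth functions on $\mathbb R^d$ admissible if their gradients and Hessians have norm at most $\ell^C$, and*
$$\Phi=\Phi_0+\frac1m\sum_{i=1}^m\Phi_i\quad\text{satisfies}\quad\Phi(0)-\inf\Phi\le K\ell^C .$$
*Suppose a $Q$-query algorithm finds a $1$-stationary point of $\Phi$ with probability at least $1/2$ on every admissible tuple. Suppose it is $(\epsilon,\delta)$-DP under replacement of any one $\Phi_j$, $j\ge1$, where $\delta\le1/(m\ell^C)$. Then $m\epsilon\ge\sqrt{dK}/\ell^C$.*

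The objective forces the algorithm to solve about $K$ mean estimation problems of dimension about $d$. Publishing all the answers would require $\sqrt{dK}/\epsilon$ records, by fingerprinting (Bun et al., 2014; Dwork et al., 2015). However, the output may have far less than one bit per problem. Three devices overcome this.

**A hidden score.** Each accurate answer unlocks a short random label. The label secretly carries the accumulated fingerprinting score of one user, and the answer itself is then erased. The use of hidden tracing information comes from hardness results for private data release (Dwork et al., 2009; Ullman, 2013). Our simulation argument is in the style of the generic group model (Shoup, 1997).

**A periodic clock.** Erasing an answer can create stationary points that are easy to find privately. We avoid them by using a clock variable that cycles through write operations and stalls only if a reward cannot be passed on. Related encodings of computation as continuous local search appear in Hubáček and Yogev (2017), Fearnley et al. (2021), and Hollender and Zampetakis (2023).

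**Layers.** A label that holds a reward of size $K$ at unit scale would have curvature $K$. We nest logarithmically many clocks at increasing spatial scales. Each layer holds only the reward earned since the layer above was updated, which keeps the curvature polylogarithmic.

## 5 Conclusion and Future Directions

We determined, up to logarithms, how many records a query-efficient private algorithm needs under smoothness and heavy-tailed noise. Quantile clipping attains this number. The $\sqrt T$ cost of composition persists even for very small models, where inefficient algorithms avoid it.

Our logarithmic factors are large, and the lower bound is for black-box access to the losses. The upper bound uses full batches, knows $L$ and $\Delta$, and estimates the quantile afresh at each step. We do not determine the optimal dependence on $d$ when the number of queries is unlimited.

# Appendix

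## A Basic and Auxiliary Facts

**Fact 1** (Bun and Steinke, 2016). Consider adaptively chosen Gaussian mechanisms with sensitivities $s_t$ and variances $v_t$. If $s_t^2/(2v_t)\le\varrho_t$ and $\sum_t\varrho_t\le\varrho$, their composition is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

**Fact 2** (McSherry and Talwar, 2007). Given $k$ scores of sensitivity $s$, an $(\epsilon,0)$-DP mechanism selects, with probability at least $4/5$, a score within $O(s\log(2k)/\epsilon)$ of the smallest.

**Fact 3.** Let $Z,Z'$ be the same statistic of an $(\epsilon,\delta)$-DP output on neighboring inputs, bounded in absolute value by $b$. Integrating the tails of the positive and negative parts gives
$$\mathbb EZ\le\mathbb EZ'+2\epsilon\,\mathbb E|Z'|+2\delta b .$$

**Fact 4.** Let $\theta$ be uniform on $[-1,1]$. Given $\theta$, let $z_1,\dots,z_m\in\{\pm1\}$ be independent with mean $\theta$. Then $\mathbb E[\theta\mid z]=\sum_iz_i/(m+2)$, so
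$$\mathbb E\Big[\sum_i(z_i-\theta)\,\Big|\,z\Big]=2\,\mathbb E[\theta\mid z].$$

**Fact 5** (Vershynin, 2018, Theorem 9.1.1). For a standard Gaussian matrix $G$ with $D$ rows, a standard Gaussian vector $g$, and a bounded set $\mathcal T$,
$$\mathbb E\sup_{w\in\mathcal T}\big|\|Gw\|-\sqrt D\|w\|\big|=O\Big(\mathbb E\sup_{w\in\mathcal T}|\langle g,w\rangle|\Big).$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'=O(\sqrt\chi)$. For a vector $y$, put $\hat y=\chi(12-\|y\|)y$. Then $\|\hat y\|\le12$, and $\hat y=y$ when $\|y\|\le11$.

The next lemma lets a bounded vector store a very long one, with no loss of smoothness.

**Lemma 2 (Folding a ball).** *For $k\ge1$ and $R\ge2$, there are $D=O(k\log R)$, a smooth map $E$ from the radius-$R$ ball of $\mathbb R^k$ into $\mathbb R^D$, a smooth map $\pi$ from an open set $\mathcal O\subset\mathbb R^D$ into $\mathbb R^k$, and smooth functions $\zeta,\zeta',\zeta'':\mathbb R^D\to[0,1]$ supported in $\mathcal O$, such that:*

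1. *$\|E(u)\|\le2$, $\pi(E(u))=u$ and $\zeta(E(u))=1$;*
2. *$\zeta>0$ implies $\zeta'=1$, $\zeta'>0$ implies $\zeta''=1$, and $\zeta''>0$ implies $\|\pi\|\le R+1$;*
3. *the first two derivatives of all five maps are bounded by an absolute constant.*

The primes on $\zeta$ distinguish three nested cutoffs and do not denote derivatives.

## B Proofs

### B.1 Proof of Lemma 1 and Theorem 1

By Markov's inequality, at most $hn$ gradients have norm above $\bar\tau=\|\nabla f\|+\sigma h^{-1/q}$. Every grid point that is at least $\bar\tau$ therefore passes the noisy test, so $\tau_t\le\max\{\alpha,2\bar\tau\}$. At most $3hn$ gradients are clipped. By Hölder's inequality, the bias is at most $3h\|\nabla f\|+\sigma(3h)^{1/q'}$. Adding the noise bound $h\tau_t$ proves Lemma 1.

Privacy follows from Fact 1, since the counts and the gradients each contribute $\varrho/2$. By Gaussian concentration, the noise conditions of Lemma 1 hold at all steps with probability at least $0.9$. Work on this event.

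When the grid condition of Lemma 1 holds, the gradient error is at most $(\|\nabla f(x^t)\|+\alpha)/10$. Smoothness then gives
$$f(x^{t+1})\le f(x^t)-\frac{49\|\nabla f(x^t)\|^2-\alpha^2}{100L}.\tag{1}$$
If (1) holds at all earlier steps, then
$$\|\nabla f(x^t)\|^2\le2L(f(x^t)-\inf f)\le S\alpha^2.$$
Also $\sigma h^{-1/q}\le\alpha/h\le\alpha n$. The grid condition thus holds at every step, by induction. Summing (1) gives $\frac1S\sum_t\|\nabla f(x^t)\|^2\le2\alpha^2/49$, and Markov's inequality finishes the proof. ∎

### B.2 Proof of Proposition 1 and Corollary 1

Gradient flow from $0$ meets an $\alpha/8$-stationary point within distance $8\Delta/\alpha$. An $\alpha/(8L)$-net of this ball has at most $(1+128T)^d$ points and contains an $\alpha/4$-stationary point.

Let $\tau=4\sigma(8\sigma/\alpha)^{q'-1}$. Score each net point by $\|\frac1n\sum_i\operatorname{clip}_\tau(\nabla f_i)\|$, which has sensitivity $2\tau/n$.

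- If $\|\nabla f\|\le\tau/2$, the clipping bias is at most $\frac1n\sum_i(\|\nabla f_i-\nabla f\|-\tau/2)_+\le\alpha/8$.
- Otherwise the score is at least $\tau/2-\sigma\ge\alpha$, because clipping is nonexpansive.

So some score is at most $3\alpha/8$, and every point with score at most $7\alpha/8$ is $\alpha$-stationary. Fact 2 proves the proposition.

For the corollary, take $C$ in Theorem 2 to be an integer and set $d=\sigma/\alpha=\lceil\log T\rceil^{4C}$. If $n<\sqrt T$, then $\ell\le\log^2T$ for large $T$. Theorem 2 then gives $n\ge\sqrt T$, a contradiction. ∎

### B.3 Proof of Theorem 2 from Theorem 3

Let $C_*$ be the constant of Theorem 3, and put
$$b=\ell^{C_*},\qquad s=\frac{2\alpha b}L,\qquad K=\Big\lfloor\frac T{2b^2}\Big\rfloor,\qquad m=\Big\lceil n\Big(\frac{2\alpha b}{\sigma}\Big)^{q'}\Big\rceil\le n .$$
Given an admissible tuple, set $\Phi_i=0$ for $i>m$ and define
$$f_i(x)=\alpha s\Big(\Phi_0+\frac nm\Phi_i\Big)(x/s).$$
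Then $\nabla f(x)=\alpha\nabla\Phi(x/s)$. The function $f$ is $L$-smooth, and its initial gap is at most $\alpha sKb\le\Delta$. The left side of Assumption 1 is at most $2\alpha b(n/m)^{1/q'}\le\sigma$.

Replacing one $\Phi_j$ changes one loss. Theorem 3 therefore gives $m\ge\sqrt{dK}/(\epsilon b)$, which is at least $2$ when $C$ is large. The definition of $m$ now yields the claim. ∎

### B.4 Proof of Lemma 2

Let $\Psi$ be the Hilbert space feature map of the kernel $e^{-\|u-u'\|^2/2}$. Its $r$-th derivative in a unit direction has squared norm $(2r-1)!!$. By polarization, each derivative of $\Psi$ is bounded independently of $k$.

Let $\mathcal T$ consist of all values, differences of values, and unit directional derivatives of order at most three of $\Psi$ on the ball of radius $R+3$. This set is compact and bounded by a constant. It has $\varepsilon$-nets of size $O(R/\varepsilon)^{2k}$. By Dudley's entropy bound, its Gaussian complexity is $O(\sqrt{k\log R})$.

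Fix a small absolute constant $\varepsilon_0$. Approximate $\mathcal T$ by a finite-dimensional projection and apply Fact 5. This gives a linear map $G$ into $\mathbb R^D$ that preserves norms on $\mathcal T$ to within $\varepsilon_0$. Put $E=G\Psi$. Its first three derivatives are bounded, and the least singular value of its Jacobian is at least $1/2$.

Let $\mathcal O$ consist of the points $y$ with $\|y-E(u_0)\|<\varepsilon_0$ for some $\|u_0\|<R+2$. Consider $\frac12\|y-E(u)\|^2$ for $\|u\|\le R+3$.

- If $\|u-u_0\|\ge8\varepsilon_0$, then $\|E(u)-E(u_0)\|\ge3\varepsilon_0$, so $u$ is not a minimizer.
- If $\|u-u_0\|\le8\varepsilon_0$, the Hessian is at least $(1/4-O(\varepsilon_0))I\succeq I/8$.

Hence the minimizer $\pi(y)$ is unique and interior. Differentiating its first-order condition twice bounds the first two derivatives of $\pi$. Finally, let
$$\omega(y)=\chi\big(2-8\|y-E(\pi(y))\|^2/\varepsilon_0^2\big)\,\chi(R+1-\|\pi(y)\|),$$
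which has compact support in $\mathcal O$. Take $\zeta=\chi(3\omega-2)$, $\zeta'=\chi(3\omega-1)$ and $\zeta''=\chi(3\omega)$. ∎

### B.5 Proof of Theorem 3: random ingredients

The constant $C$ is fixed last. Since $\ell\ge\log d\ge C\log\ell$, we may assume that $\ell$ is large and that each fixed power of $\ell$ used below is at most $e^\ell$. Put
$$N=\lceil e^{20\ell}\rceil,\qquad\gamma=\ell^{-2}.$$
The construction has a parameter $d_0\ge\ell^9$ and uses $d_0\ell^{O(1)}$ coordinates. We take $d_0=d/\ell^{O(1)}$ and ignore unused coordinates.

Call a smooth map *mild* if it and its first two derivatives are bounded by $\ell^{O(1)}$. Call it *rough* if they are bounded by $N^{O(1)}$. Fix a *target user* $j\in\{1,\dots,m\}$.

**Sites and labels.** A *site* is a point $a\in\mathbb Z^3$ with
$$0\le a_1\le N(K+2),\qquad0\le a_2\le N^5,\qquad|a_3|\le N(K+3).$$
Its *level* is $a_1/N$ and its *score* is $a_3/N$. It is *high* if its level is at least $K$ or its absolute score is at least $K+1$. There are at most $N^8$ sites.

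Each site has an independent uniform *name* $g_a\in\{\pm1/\ell\}^{\ell^2}$. Let $\mathcal E_0$ be the event that $|\langle g_a,g_b\rangle|\le10^{-4}$ for all $a\ne b$. By Hoeffding's inequality, it fails with probability at most $1/N$. All smoothness claims below are made on $\mathcal E_0$.

A *label* is any vector $x\in\mathbb R^{\ell^2}$. Site $a$ is *active* in $x$ if $\langle\hat x,g_a\rangle\ge1/4$. If $s$ sites are active, then $s^2/16\le144(s+10^{-4}s^2)$, so $s\le3000$.

A *list* $\mathbf x$ consists of at most $\ell^2$ labels, padded with zeros. Independently for each entry $x$ and site $a$, mark $a$ with probability $\chi(4\langle\hat x,g_a\rangle-1)$. The *winner* is a marked site of maximum level, with ties broken uniformly. If nothing is marked, the winner is a root $\circ$ with level and score zero and name $g_\circ=\circ$.

Let $\omega_a(\mathbf x)$ be the probability that $a$ wins. Let $\operatorname{lev}(\mathbf x)$ and $\operatorname{sc}(\mathbf x)$ be the winner's expected level and score. The $\omega_a$ are multilinear in the marking probabilities, of which locally at most $3000\ell^2$ are nonzero. Thus the expectation of any function of the winner bounded by one is mild in $\mathbf x$.

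**Data.** For every possible name $g$, including $\circ$, draw $\theta_g$ uniformly from $[-d_0^{-1/2},d_0^{-1/2}]^{d_0}$. Given these, draw $z_{i,g}\in\{\pm d_0^{-1/2}\}^{d_0}$ with mean $\theta_g$, independently over users, names and coordinates. Write
$$z_i(\mathbf x)=\sum_a\omega_a(\mathbf x)z_{i,g_a},\qquad\theta(\mathbf x)=\sum_a\omega_a(\mathbf x)\theta_{g_a}.$$
A bar denotes an average over the $m$ users.

Let $\mathcal E_1$ be the event that $\|\bar z_g\|^2\ge1/4$ and $|\langle\bar z_g,\bar z_{g'}\rangle|\le\ell^{-3}$ for all $g\ne g'$. Since $\mathbb E\|\bar z_g\|^2\ge1/3$, Hoeffding's inequality bounds its failure probability by $1/N$. On $\mathcal E_0\cap\mathcal E_1$, every list satisfies
$$\|\bar z(\mathbf x)\|^2\ge\frac1{4(3000\ell^2+1)}-\ell^{-3}\ge(6\gamma)^2.\tag{2}$$

For an *answer* $v\in\mathbb R^{d_0}$, define
$$\operatorname{acc}_i(\mathbf x,v)=\chi\Big(\frac{\langle z_i(\mathbf x),\hat v\rangle}\gamma-3\Big),\qquad\xi_i=\langle z_i(\mathbf x)-\theta(\mathbf x),\hat v\rangle,\qquad\varphi_i(\mathbf x,v)=\frac{\xi_i+26\chi(2\xi_i/\gamma-1)}{50}.$$
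The first function measures whether user $i$ accepts the answer. The last is her tracing score, and $|\varphi_i|\le1$.

**Tokens.** View $(\hat{\mathbf x},\hat v)$ as a point of $[-12,12]^{d_1}$, where $d_1=\ell^4+d_0$ and the hat acts on each label. Take $d_1+1$ grids of cubes of side $1/N$, shifted diagonally by multiples of $1/(N(d_1+1))$.

Each coordinate is closer than $1/(2N(d_1+1))$ to a face in at most one grid. So in some grid the point is at least this far from all faces. For each grid, choose a rough $[0,1]$-valued bump that equals one at such points and vanishes near the faces.

Give every cube an independent uniform vector in $\{\pm1/\ell\}^{\ell^2}$. Concatenate, over the grids, the bump times the vector of the cube containing the point. Normalize the result to obtain a rough unit vector $\operatorname{tok}(\mathbf x,v)$. The *match* of a guess $w$ is
$$\mu(\mathbf x,v,w)=\chi\big(2-8\|w-\operatorname{tok}(\mathbf x,v)\|^2\big).$$

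**The update map.** For $\mu\in[0,1]$, put $\iota=(\hat{\mathbf x},\hat v,\mu)$. Draw independent uniform *increments* $X_{e,k}\in\{1,\dots,N\}$ and a uniform offset $o\in[0,1]$. Define
$$H=\sum_{e=1}^{d_1+1}\sum_{|k|\le13N^3}X_{e,k}\,\chi(N^3\iota_e-k),\qquad\Sigma=N\big(\operatorname{sc}(\mathbf x)+\mu\varphi_j(\mathbf x,v)\big)+o.$$
Let $\operatorname{St}(s)=\lfloor s\rfloor+\chi(N(s-\lfloor s\rfloor))$, a smooth staircase, and set
$$P=\big(N(\operatorname{lev}(\mathbf x)+\mu),\;H,\;\operatorname{St}(\Sigma)\big).$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $[-3/4,3/4]$. The updated label is
$$\Gamma(\mathbf x,v,\mu)=\sum_a g_a\prod_{e=1}^3\phi(P_e-a_e).$$

This map is rough. At most eight terms are nonzero, so $\|\Gamma\|\le8$. Suppose that no high site is active in $\mathbf x$. Then a lattice point nearest to $P$ is a site, and it is marked in $\Gamma$ with probability one. Only sites with nonzero coefficients can be marked. Hence
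$$\text{the winner of }\Gamma(\mathbf x,v,\mu)\text{ always has level at least }\operatorname{lev}(\mathbf x)+\mu-1/N.\tag{3}$$

### B.6 Proof of Theorem 3: the objective

We build $\Phi$ so that every stationary point contains a label with an active high site.

**Layers.** Let $K_\nu=\rho^\nu$, where $\rho$ is a power of $\ell$ fixed below, and let $\eta_\nu=K_{\nu-1}\ell^{-4}$. Let $I$ be the least integer with $K_I\ge4K$. Then $I\le\ell$.

For $\nu=1,\dots,I$, we define a function $W_\nu$ of the variables in layers $1,\dots,\nu$. It also depends on a *context* $\mathbf c$, which is a list of $I-\nu$ labels supplied by the higher layers.

Let $\operatorname{cl}_\nu$ be a nonnegative, nondecreasing, rough function that approximates $\min\{s_+,K_\nu\}$ from below to within $1/N$. The reward of a list relative to a context is
$$V_\nu(\mathbf x;\mathbf c)=\sum_a\omega_a(\mathbf x)\operatorname{cl}_\nu\big(a_1/N-\operatorname{lev}(\mathbf c)\big)\in[0,K_\nu].$$
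It does not decrease when labels are appended to $\mathbf x$. The winning level of a concatenation is the maximum of two independent winning levels. Jensen's inequality therefore gives
$$\operatorname{lev}(\mathbf c)+V_\nu(\mathbf x;\mathbf c)\le\operatorname{lev}(\mathbf c,\mathbf x).\tag{4}$$

**Variables.** Each layer has a clock $t\in\mathbb R$, a label register $x$, and registers $y_0,\dots,y_{2J+1}$, where $J=O(\ell)$ is fixed below. It also has an input $u$ and a result $w$.

In layer 1, $v$ and $w$ are two more registers, and $u=(x,v)$. With $\mu=\mu((\mathbf c,x),v,w)$, put
$$A(u)=1+V_1(x;\mathbf c)+\frac{\langle\bar z(\mathbf c,x),\hat v\rangle-5\gamma}{13},\qquad B(u,w)=1+V_1(x;\mathbf c)+\mu,$$
$$\operatorname{Next}(u,w)=\Gamma((\mathbf c,x),v,\mu).$$

In layer $\nu\ge2$, $u=x$, and $w$ is the list $\operatorname{Lab}_{\nu-1}$ of labels stored in the layer below, defined shortly. With $M=O(\ell)$ the number of steps in the layer, put
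$$A(u)=1+V_\nu(x;\mathbf c)+2M\eta_\nu,\qquad B(u,w)=1+V_\nu(x;\mathbf c)+V_{\nu-1}(w;(\mathbf c,x)),$$
$$\operatorname{Next}(u,w)=\Gamma((\mathbf c,x,w),0,0).$$
In every layer, $A$ and $B$ are nonnegative.

The registers $y_b$ hold magnified copies of $(u,w)$. Let
$$S_b(u,w)=\begin{cases}(2^bu,\;w),&b\le J,\\(2^Ju,\;2^{b-J-1}w),&b>J.\end{cases}$$
For $y_b$, take the maps $E_b,\pi_b$ of Lemma 2 with radius $R_b$, where $R_0=17$ and $R_{b+1}=2(R_b+1)+13\ell$. Write $\zeta_b,\zeta_b',\zeta_b''$ for the cutoffs evaluated at $y_b$, and decode
$$(u_b,w_b)=S_b^{-1}\pi_b(y_b).$$
Let $x_b$ be the label part of $u_b$. The list $\operatorname{Lab}_\nu$ consists of $x$ and the vectors $\zeta''_b\chi(13-\|x_b\|)x_b$. Any term multiplied by a vanishing cutoff is taken to be zero.

**Steps.** A *copy step* with output register $y$, target $G$ and reward $\mathcal C$ is the function
$$U=K_\nu\ell^{C_0}\|y-G\|^2-\mathcal C(y).$$
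We use the following copy steps.

| Output | Target $G$ | Reward $\mathcal C$ |
|---|---|---|
| $y_0$ | $E_0(u,0)$ | $\zeta_0A(u_0)$ |
| $y_b$, $1\le b\le J$ | $\zeta''_{b-1}E_b(S_b(u_{b-1},w_{b-1}))$ | $\zeta_bA(u_b)$ |
| $y_{J+1}$ | $\zeta''_JE_{J+1}(2^Ju_J,w)$ | $\zeta_{J+1}B(u_{J+1},w_{J+1})$ |
| $y_b$, $b\ge J+2$ | $\zeta''_{b-1}E_b(S_b(u_{b-1},w_{b-1}))$ | $\zeta_bB(u_b,w_b)$ |
| $x$ | $\zeta''_{2J+1}\operatorname{Next}(u_{2J+1},w_{2J+1})$ | $1+V_\nu(x;\mathbf c)$ |

The steps $U_0,\dots,U_{M-1}$ of a layer begin with $U_0=-A(u)$ and continue with the rows of the table. Additional steps are inserted between $y_J$ and $y_{J+1}$.

In layer 1 we insert the *token step*
$$\zeta_J\Big(\frac{\eta_1}{144}\,\overline{\operatorname{acc}}\,\|w-\operatorname{tok}\|^2-B(u_J,w)\Big),$$
where $\overline{\operatorname{acc}}$ and $\operatorname{tok}$ are evaluated at $(\mathbf c,u_J)$.

In layer $\nu\ge2$ we insert three steps, in which $W_{\nu-1}$ has context $(\mathbf c,x_J)$:
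$$\begin{aligned}
\text{release:}&\quad-\zeta_JA(u_J),\\
\text{first call:}&\quad-\zeta_JA(u_J)+(1-1/\ell)\,\zeta'_JW_{\nu-1},\\
\text{second call:}&\quad-\zeta_J\big(A(u_J)-2M\eta_\nu\big)+\zeta'_JW_{\nu-1}.
\end{aligned}$$

**The clock.** Put $\tilde U_k=U_k-2k\eta_\nu$ for $0\le k<M$, and extend both sequences periodically. For $t=k-1+s$ with $s\in[0,1]$, define
$$W_\nu=(1-\chi(s))\tilde U_{k-1}+\chi(s)(\tilde U_k+\eta_\nu)-\eta_\nu s .$$
We then say that the clock is *in step $k$*. The function $W_\nu$ is smooth and periodic in $t$. It is within $K_{\nu-1}$ of $(1-\chi(s))U_{k-1}+\chi(s)U_k$, and
$$\partial_tW_\nu=\chi'(s)D-\eta_\nu,\qquad D=U_k-U_{k-1}-\eta_\nu+2M\eta_\nu\mathbf 1_{\{k\equiv0\bmod M\}}.\tag{5}$$

**Smoothness and constants.** Restrict attention to registers of norm at most $12$. The maps $A,B,\operatorname{Next},\operatorname{tok},\operatorname{acc}_i$ are jointly rough in all their arguments. For fixed $\mathbf c$, $A/K_\nu$ is mild in $u$. For fixed $(\mathbf c,u)$, $B/K_\nu$ is mild in $w$. The exponents in these bounds depend on neither $J$ nor $\rho$.

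Every other argument is a context entry, a vector $u_b$ with $b\ge J$, or $w_{2J+1}$. Each of these has first and second derivatives $O(2^{-J})$ in the register that encodes it. Choose $J=O(\ell)$ so that $2^J$ exceeds all the rough bounds. All lists then have length $O(\ell)\le\ell^2$. Every target is mild, and every reward is $K_\nu$ times a mild function.

Choose $C_0\ge1$ so that every copy step is convex in its output register. Then set $\rho=\ell^{C_0+6}$. Induction on $\nu$ gives
$$-V_\nu(\operatorname{Lab}_\nu;\mathbf c)-5K_{\nu-1}\le W_\nu\le\ell^{C_0+1}K_\nu.\tag{6}$$
Indeed, each reward is at most $V_\nu(\operatorname{Lab}_\nu;\mathbf c)+2K_{\nu-1}$, each penalty lies between $0$ and $400K_\nu\ell^{C_0}$, and $W_{\nu-1}\ge-2K_{\nu-1}$.

**Critical states.** A state *contains* the entries of each $\operatorname{Lab}_\nu$, and the label entries of each $(u_b,w_b)$ with $\zeta''_b>0$. It is *low* if no high site is active in these labels or in the context.

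A state is *$\beta$-critical for $W$ in layer $\nu$* if the clock and every register $y$ of that layer satisfy
$$|\partial_tW|\le\beta K_\nu,\qquad\langle\nabla_yW,y-y^*\rangle\le\beta K_\nu\quad\text{for all }\|y^*\|\le10 .$$

If $|\partial_tW_\nu|\le\eta_\nu/2$, then $\chi'(s)D\ge\eta_\nu/2$ by (5). Since $\chi'=O(\sqrt\chi)$, this gives $\chi(s)D=\Omega(\eta_\nu^2/D)$, where $D=O(\ell^{C_0+1}K_\nu)$. We can therefore fix $\beta=\ell^{-O(1)}$, the same for all layers, such that $\beta$-criticality for $W_\nu$ in layer $\nu$ implies
$$\chi(s)D\ge\ell^7\beta K_\nu.\tag{7}$$

**Lemma 3.** *Assume $\mathcal E_0\cap\mathcal E_1$, and consider a low state whose registers have norm less than $11$.*

*(a) If it is $\beta$-critical for $W_\nu$ in layer $\nu$, then $W_\nu\le\eta_{\nu+1}$.*

*(b) If it is $\beta^2(1-1/\ell)^\nu$-critical for $W_\nu$ in all layers up to $\nu$, then $W_\nu\le-K_\nu/2$.*

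*Proof.* Write $\chi=\chi(s)$. For (a), we determine which steps are compatible with (7).

*Copy steps other than the last.* The preceding step does not involve the output register. Convexity and criticality with $y^*=G$ give
$$\chi U_k\le-\chi\,\mathcal C(G)+\beta K_\nu.\tag{8}$$
We claim that $\mathcal C(G)\ge-U_{k-1}-\eta_\nu$.

- For $y_0$, we have $\mathcal C(G)=A(u)=-U_{k-1}$.
- For $y_b$ with $b\ge1$ and $\zeta'_{b-1}=0$, we have $-U_{k-1}\le0\le\mathcal C(G)$.
- Otherwise $\zeta''_{b-1}=1$, so $G$ is an exact encoding and $\mathcal C(G)$ is the full value of $A$ or $B$. This is at least $-U_{k-1}$, except possibly after the second call. There, (6) bounds the shortfall by $5K_{\nu-2}\le\eta_\nu$.

Thus $\chi D\le\beta K_\nu$, contradicting (7).

*Step zero and the release step.* For $\nu\ge2$, both have $D\le0$. For $\nu=1$, $U_0$ is affine in $v$, and the preceding step does not involve $v$. Compare with $v^*=\bar z/\|\bar z\|$. By (2), this earns at least $\gamma/13\ge2M\eta_1$ more than the preceding reward. Again $\chi D\le\beta K_1$.

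*The token step.* Here
$$D\le\zeta_J\Big(\frac{\langle\bar z,\hat v\rangle-5\gamma}{13}-\mu\Big),$$
with arguments decoded from $y_J$. If $\langle\bar z,\hat v\rangle\le5\gamma$, then $D\le0$. Otherwise, at least a $\gamma/12$ fraction of users have $\langle z_i,\hat v\rangle\ge4\gamma$, so $\overline{\operatorname{acc}}\ge\gamma/12$. Since $\mu$ decreases with $\|w-\operatorname{tok}\|$,
$$D\le8\zeta_J\|w-\operatorname{tok}\|^2,\qquad\langle\nabla_wU_k,w-\operatorname{tok}\rangle\ge\frac{\eta_1\gamma}{864}\,\zeta_J\|w-\operatorname{tok}\|^2 .$$
Criticality gives $\chi D=O(\ell^6\beta K_1)$, contradicting (7).

*The last step.* If $\zeta_{2J+1}=0$, then (8) contradicts (7) as before. Otherwise, (3) and (4) give
$$\mathcal C(G)\ge\min\{B,1+K_\nu\}-2/N,$$
where $B=B(u_{2J+1},w_{2J+1})\ge-U_{k-1}$. So (7) and (8) force $-U_{k-1}>1+K_\nu$. Using (8) once more,
$$W_\nu\le-K_\nu+\beta K_\nu+K_{\nu-1}\le-K_\nu/2 .$$

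Only the two call steps remain. In those, no penalty of layer $\nu$ is present, so (6) gives $W_\nu\le(\ell^{C_0+1}+1)K_{\nu-1}\le\eta_{\nu+1}$. This proves (a).

For (b), we use induction on $\nu$ to exclude the call steps. Layer 1 has none. In a call step, the derivatives of $W_\nu$ in lower layers are $\lambda$ times those of $W_{\nu-1}$. Here $\lambda=\chi(1-1/\ell)\zeta'_J$ in the first call, and $\lambda=(1-(1-\chi)/\ell)\zeta'_J$ in the second.

In the second call with $\zeta_J>0$, we have $\lambda\ge1-1/\ell$. The induction hypothesis applies, so
$$D\le2M\eta_\nu-\frac{K_{\nu-1}}{2\ell}\le0 .$$

In the remaining cases, $\chi D=\lambda_0W_{\nu-1}-\chi\eta_\nu$ for some $0\le\lambda_0\le\min\{\lambda,\chi\}$. If $\lambda\ge\beta$, part (a) gives $W_{\nu-1}\le\eta_\nu$, so $\chi D\le0$. If $\lambda<\beta$, then (6) gives $\chi D\le\beta K_\nu$. Every case contradicts (7). ∎

**The final function.** Replace each register $y$ in $W_I$ by $\hat y$, and define
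$$\Phi=\frac{100}{\beta^2}\Big(W_I+\ell^{C_1}\sum_\nu K_\nu\sum_{y\text{ in layer }\nu}\int_0^{\|y\|}\chi(r-10)\,dr\Big).$$
The variables of layer $\nu$ are the corresponding coordinates of $\mathbb R^d$ divided by $K_\nu$.

Unrolling the calls writes $W_I$ as a sum of $I$ terms. The $\nu$-th term is $K_\nu$ times a mild function, multiplied by at most $\ell$ weights in $[0,1]$ with bounded derivatives. It involves only layers $\nu-1$ and above. After rescaling, the gradient and Hessian are therefore bounded by $\ell^{O(1)}$, and the initial gap is at most $K\ell^{O(1)}$.

The function is affine in $(\bar z,\overline{\operatorname{acc}})$. Let $\Phi_0$ be its constant part, and let $\Phi_i$ be its linear part evaluated at $(z_i,\operatorname{acc}_i)$. The same estimates apply to these parts. So on $\mathcal E_0$ the tuple is admissible, and it stays admissible when $\Phi_j$ is replaced by zero.

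Suppose $\|\nabla\Phi\|\le1$. For large $C_1$, the integral terms force every register to have norm below $11$. Their gradients have nonnegative inner product with $y-y^*$ when $\|y^*\|\le10$. Hence the state is $\beta^2/4$-critical for $W_I$ in every layer.

Since $(1-1/\ell)^I\ge1/4$, Lemma 3(b) would give $W_I\le-K_I/2$ if the state were low. But for a low state, (6) gives $W_I\ge-K-5K_{I-1}>-K_I/2$. We conclude that
$$\text{on }\mathcal E_0\cap\mathcal E_1,\text{ every }1\text{-stationary point of }\Phi\text{ contains a label with an active high site.}\tag{9}$$

### B.7 Proof of Theorem 3: hiding the score

Consider two worlds. In the first, all users are *present*. In the second, $\Phi_j$ is replaced by zero and user $j$ is absent. We simulate the oracle in either world using only the present users' data.

Treat the output as one more query. Each query requires at most $\ell^4$ *operations*: decoding the labels it contains, evaluating tokens, and evaluating $\Gamma$. Their arguments are fixed functions of the query point, except for $\mu$, which comes from a token operation. Number the operations $s=1,\dots,Q'$, where $Q'\le e^{2\ell}$.

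The simulator keeps *entries*, each with a name and a level. Initially there are none.

**Decoding.** Use the existing entries in place of the sites. This determines the germs of $\omega$, $\operatorname{lev}$, $V_\nu$ and the present $z_i$.

**Tokens.** Call an operation *open* if some present user has $\langle z_i(\mathbf x),\hat v\rangle\ge3\gamma$, or if $(\hat{\mathbf x},\hat v)$ is within sup-distance $1/N$ of an earlier open operation. For an open operation, read the vectors of the cubes containing the point and answer truthfully. Otherwise, return zero germs for $\mu$ and for the present $\operatorname{acc}_i\|w-\operatorname{tok}\|^2$.

**Updates.** At operation $s$, with argument $\iota^s$, read the increments with $|N^3\iota^s_e-k|\le2$. Let $H_s$ be the sum of all increments with $k<N^3\iota^s_e-2$. The increments just read determine the germ of $H-H_s$.

An earlier update $s'$ is *linked* to $s$ if $H_s-H_{s'}$ involves only increments read so far. The simulator then knows this difference, and
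$$\|\iota^s-\iota^{s'}\|_\infty\le(5Q'+1)N^{-3}.\tag{10}$$

Consider each integer pair $(a_1,k)$ with
$$|a_1-P_1|<1,\qquad a_1\le N(K+2),\qquad|k-(H-H_s)|<1.$$
Reuse an entry $(s',a_1,k')$ if $s'$ is linked to $s$ and $H_{s'}+k'=H_s+k$. If there is none, create an entry $(s,a_1,k)$ of level $a_1/N$ with a fresh uniform name. Return the germ of $\Gamma$ built from these names, with the third factor $\phi(P_3-a_3)$ set to one.

The simulated run depends only on the present data and on independent randomness. It does not use $\theta$ or $o$. When all users are present, it does not depend on $j$.

**Histories.** For the analysis, assign an entry $r=(s,a_1,k)$ the site
$$a(r)=(a_1,\;H_s+k,\;\lceil\Sigma_s\rceil).$$
Here $\Sigma_s$ is computed from the sites of earlier entries and the simulated winning probabilities $\omega^s$. Let $e_s$ be the $s$-th basis vector of $\mathbb R^{Q'}$. Define nonnegative weights on operations by
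$$\kappa^\circ=0,\qquad\kappa^r=\sum_{r'}\omega^s_{r'}\kappa^{r'}+\mu_se_s .$$
Let $\varphi_{j,s}$ be the value of $\varphi_j$ at operation $s$, and let $\xi_{j,s}$ be the value of $\xi_j$. Induction on the creation time gives
$$\Big|\frac{a_1(r)}N-\sum_s\kappa^r_s\Big|\le\frac{Q'}N,\qquad\Big|\frac{a_3(r)}N-\sum_s\kappa^r_s\varphi_{j,s}\Big|\le\frac{2Q'}N.\tag{11}$$
In particular, $|a_3(r)|\le a_1(r)+3Q'$. So $a(r)$ is a site, and it is high only if its level is at least $K$.

For each entry or root $b$, we also have
$$\sum_s\kappa^r_s\,\omega^s_b\le1.\tag{12}$$
Indeed, this sum is zero for $r=b$, because the history of $b$ never uses $b$. For an entry created at operation $s$, induction then bounds it by $(1-\omega^s_b)+\mu_s\omega^s_b\le1$. Thus no block of data is counted more than once in a history.

**Lemma 4.** *In either world, the real and simulated runs can be coupled so that, with probability at least $1-e^{-10\ell}$, the events $\mathcal E_0,\mathcal E_1$ hold, the runs coincide, and the entries have distinct sites $a(r)$ with names $g_{a(r)}$.*

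*Proof.* When an entry is created, give its name to its site, unless that site already has a name. Name all remaining sites independently at the end. Each site is determined before its name is drawn. The resulting names are therefore independent, uniform, and independent of the other random ingredients, as required.

Besides the failure of $\mathcal E_0$ or $\mathcal E_1$, exclude four events.

1. *A site that is not yet named is active in a decoded label.* Its eventual name is uniform given the past. By Hoeffding's inequality, this has probability at most $Q'N^8e^{-\Omega(\ell^2)}$.

2. *A token operation that is not open has $\|w-\operatorname{tok}\|\le1/2$.* All relevant cube vectors are unread. The event requires $\|w\|\le3/2$ and $\langle w,\operatorname{tok}\rangle\ge1/2$, so it has probability at most $Q'e^{-\ell^2/18}$.

3. *An update has a value of $H$ within $2$ of that of an earlier, unlinked update.* Their difference contains an unread increment with coefficient $\pm1$. That increment is uniform given the simulated run so far and the other increments. This has probability $O(Q'^2/N)$.

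4. *Some $\Sigma_s$ is within $2/N$ of an integer.* Fix the simulated run, $\theta$ and the data, and vary $o$. By induction, $\Sigma_s-o$ is nondecreasing in $o$. By (11), $\Sigma_s$ stays in an interval of length $O(Q')$. Each integer excludes a set of offsets of measure at most $4/N$. This has probability $O(Q'^2/N)$.

The total excluded probability is at most $e^{-10\ell}$. Outside these events, we show by induction that every simulated operation is truthful. For decoding this follows from excluding event 1, and for tokens from excluding event 2.

At an update, excluding event 4 makes $\operatorname{St}(\Sigma)$ locally equal to $\lceil\Sigma_s\rceil$. The real function $\Sigma$ is $NK\ell^{O(1)}$-Lipschitz in $\iota$. By (10), linked updates have $|\Sigma_s-\Sigma_{s'}|\le1/N$, and hence equal ceilings. Every reused entry therefore has the correct site.

Every new entry has a new site. Linked entries were checked explicitly, and excluding event 3 rules out the unlinked ones. This completes the induction. ∎

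### B.8 Proof of Theorem 3: tracing a user

Define a statistic $Z_j$ of the real output. Among the sites of level at least $K$ that are active in its labels, select the one with the lexicographically first name. Let $Z_j$ be its score. Set $Z_j=0$ if there is no such site or if $\mathcal E_0$ fails. Once the instance is fixed, $Z_j$ is a function of the output alone, and $|Z_j|\le K+3$.

In the simulation, select an entry $r$ by the same rule and put $\kappa=\kappa^r$. Put $\kappa=0$ if there is none, or if two entries share a name. Let
$$Z'_j=\sum_s\kappa_s\varphi_{j,s}.$$
By (11), $\sum_s\kappa_s\le K+3$. By (11) and Lemma 4, in either world,
$$\mathbb E|Z_j-Z'_j|=O(Ke^{-10\ell}).\tag{13}$$

For the name $g$ of an entry or root $b$, put $Y_g=\sum_s\kappa_s\omega^s_b\hat v_s$. Put $Y_g=0$ for all other names. By (12),
$$\sum_g\|Y_g\|^2\le144(K+3),\qquad\sum_s\kappa_s\xi_{j,s}=\sum_g\langle Y_g,z_{j,g}-\theta_g\rangle.\tag{14}$$

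**User $j$ absent.** Given $\theta$, the simulated run is independent of $z_j$. The last sum in (14) then has mean zero and variance $O(K/d_0)$. By Hoeffding's inequality, all $\xi_{j,s}$ are below $\gamma/2$, except with probability $Q'e^{-\Omega(d_0\gamma^2)}\le e^{-10\ell}$. Using (13),
$$\mathbb E_{\rm out}Z_j=O(Ke^{-10\ell}),\qquad\mathbb E_{\rm out}|Z_j|=O\big(\sqrt{K/d_0}+Ke^{-10\ell}\big).\tag{15}$$

**All users present.** One simulated run serves all targets $j$, and it is independent of $\theta$ given the data. Fact 4 and (14) give
$$50\sum_j\mathbb EZ'_j=\mathbb E\sum_s\kappa_s\Big[2\langle\theta(\mathbf x_s),\hat v_s\rangle+26\sum_j\chi(2\xi_{j,s}/\gamma-1)\Big].$$
Each bracket is at least $-24$.

Work on the event of Lemma 4, for any one target. If $\kappa_s>0$, then $\mu_s>0$, so the corresponding token operation was open. Its argument is within sup-distance $Q'/N$ of one where some user $i$ has inner product at least $3\gamma$. By mildness,
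$$\langle z_i(\mathbf x_s),\hat v_s\rangle\ge2\gamma .$$
Hence $\langle\theta(\mathbf x_s),\hat v_s\rangle\ge\gamma$ or $\xi_{i,s}\ge\gamma$. In both cases the bracket is at least $2\gamma$.

By accuracy, (9), (11) and Lemma 4, this event and the bound $\sum_s\kappa_s\ge K/2$ hold together with probability at least $1/2-e^{-10\ell}$. Since $m\le e^\ell$, (13) yields
$$\sum_j\mathbb E_{\rm in}Z_j=\Omega(\gamma K).\tag{16}$$

**Conclusion.** For each target $j$ and each instance in $\mathcal E_0$, the two worlds are admissible neighbors. Apply Fact 3, average over the instance, and sum over $j$. By (15) and (16),
$$\gamma K=O\Big(m\epsilon\sqrt{K/d_0}+mK\delta+mKe^{-10\ell}\Big).$$
The last two terms are negligible compared with $\gamma K$, because $m\delta\le\ell^{-C}$ and $m\le e^\ell$. Therefore
$$m\epsilon=\Omega\big(\gamma\sqrt{Kd_0}\big)\ge\sqrt{dK}/\ell^C .\qquad∎$$
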